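\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]

\def\R{{\mathbb{R}}}
\def\N{{\mathbb{N}}}
\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cG{{\mathcal G}}
\def\cU{{\mathcal U}}
\def\mm{{\mathfrak m}}
\def\jj{{\rm j}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Failure of Normality of Pontryagin's Maximum Principle on Sets of Positive Measure for Bilinear Problems with Terminal Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal control is strictly abnormal when it satisfies Pontryagin's maximum principle only with a zero cost multiplier. In smooth finite-dimensional optimization, the analogous degeneracy is confined to a null set of right-hand sides of the constraints. We show that this fails in optimal control, even with polynomial data. We construct a Mayer problem with multi-input, time-invariant bilinear dynamics, strictly triangular matrices, controls in a cube, a linear cost, and two linear equality constraints on an otherwise free terminal state. For a set of right-hand sides of positive Lebesgue measure, optimal controls exist and all of them are strictly abnormal. These right-hand sides are interior to the feasible ones and, for a suitable cost, fill all but an arbitrarily small part of a square. With a larger number of constraints, the same happens with optimal controls that stay away from the control bounds. With a single constraint, such problems are normal for almost every right-hand side.
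\end{abstract}

\begin{keywords}
optimal control, Pontryagin's maximum principle (PMP), normality, strictly abnormal minimizers, bilinear systems, Sard property
\end{keywords}

\section{Introduction}

Pontryagin's maximum principle (PMP) carries information about the cost only when it holds in normal form, that is, with a nonzero cost multiplier. Conditions that guarantee this have been studied extensively; see, e.g.,~\cite{Vinter,FF}. For problems without state constraints, Tits, Absil and Tits~\cite{TAT} recently tied normality to the absence of downward vertical tangents to the cost-augmented reachable set. They give two kinds of sufficient conditions. One concerns interior targets and asks that the lower boundary of that set be convex. The other covers all reachable targets of single-input linear time-invariant steering problems with linear cost, and asks that the state matrix have real eigenvalues, as a triangular matrix does.

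Outside such classes, normality can fail at particular targets~\cite{Montgomery}. The natural hope is that it fails only exceptionally, so that the cost multiplier may be set to one for {\em almost every} right-hand side of the terminal constraints, with no further hypothesis. This is true in smooth finite-dimensional optimization, by Sard's theorem~\cite{SR}. It is also true for inequality constraints, by monotonicity of the value function~\cite[section~6.4]{Clarke}.

For equality constraints, the closest work concerns fully prescribed terminal states. In sub-Riemannian geometry, normality holds on an open dense set of targets~\cite{RT,Agrachev}, and almost everywhere under assumptions on the distribution~\cite{Rifford}. Genericity results for control-affine systems are in~\cite{CJT}. In the opposite direction, Lerario, Rizzi and Tiberio~\cite{LRT}, followed by Wang and Zelenko~\cite{WZ}, built systems whose abnormal trajectories reach every point. Those systems are smooth but not analytic, and the trajectories need not be optimal. In fact, minimizers in~\cite{LRT} are normal for almost every target.

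We show that almost-everywhere normality is false already for bilinear dynamics with strictly triangular matrices, a linear cost, and linear terminal constraints (Theorem~\ref{thm:main}). Two constraints suffice, and one does not. The examples have many inputs and states, and they prescribe only part of the terminal state. They therefore do not decide the corresponding question for steering problems, which includes the minimizing Sard conjecture of~\cite{RT}.

After the background (section~\ref{sec:background}) and the statement (section~\ref{sec:main}), the proof comes in three parts. Section~\ref{sec:pattern} builds a self-affine family of rays, indexed by infinite words, along which a cost function drops at an infinite initial rate. Section~\ref{sec:realization} shows that a polynomial system can generate this family, with an error bounded by an arbitrarily high power of a penalty. Section~\ref{sec:proof} combines the two.

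The rays are in the spirit of Nikodym's sets~\cite{Nikodym}. Producing critical values from digit expansions goes back to Kupka~\cite{Kupka}, and was brought into control systems in~\cite{LRT}, where the infinitely many scales are written into a non-analytic coefficient. Here the control itself has to generate the scales, and winding numbers are used to make them insensitive to perturbations.

\smallskip
{\bf Notation.} The maximum norm is $\|\cdot\|$, Lebesgue measure is $|E|$, the Jacobian of $g$ is ${\rm J}g$, and $\jj$ is the imaginary unit. Stacked vectors are written $[v;w]$, and $\N=\{0,1,\ldots\}$.

\section{Background}
\label{sec:background}

Let $\cU$ be the set of measurable $u:[0,1]\to U:=[-1,1]^m$. For $\xi\in\R^k$, consider
\begin{equation}
\label{eq:P}
\begin{aligned}
\min_{u\in\cU}\ &\psi(x(1))\\
\text{s.t. }&\dot x=f(x,u)\ \text{a.e.},\quad x(0)=x^0,\\
&g^{\rm f}(x(1))=\xi .
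\end{aligned}
\end{equation}
Throughout, the data are $C^1$, $f$ is affine in $u$, and the trajectories exist on $[0,1]$ and are uniformly bounded. Write
\[
\cC(u):=\psi(x(1)),\quad \cG(u):=g^{\rm f}(x(1)),\quad K:=\cG(\cU).
\]

\begin{fact}[PMP, e.g., \cite{Vinter}]
\label{fact:PMP}
If $u^*$ is optimal, with trajectory $x^*$, there are $p_0\in\{0,1\}$ and $\pi\in\R^k$, not both zero, such that the solution of
\[
\begin{aligned}
\dot p&=-{\rm J}_xf(x^*,u^*)^{\rm T}p,\\
p(1)&=-p_0\nabla\psi(x^*(1))-{\rm J}g^{\rm f}(x^*(1))^{\rm T}\pi
\end{aligned}
\]
satisfies $p^{\rm T}f(x^*,u^*)=\max_{v\in U}p^{\rm T}f(x^*,v)$ a.e.
\end{fact}

\begin{definition}
An optimal control is {\em normal} if $p_0=1$ is possible in Fact~\ref{fact:PMP}, and {\em strictly abnormal} otherwise.
\end{definition}

This is the notion of normality used in~\cite{TAT}. It is weaker than requiring $p_0\ne0$ for all multipliers, so its failure is the stronger conclusion.

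Let $\cC'(u)$ and $\cG'(u)$ be the right derivatives at $s=0$ of $\cC$ and $\cG$ along $u^*+s(u-u^*)$. When $p_0=1$, the variational equation gives
\[
\cC'(u)+\pi^{\rm T}\cG'(u)=\int_0^1p^{\rm T}[f(x^*,u^*)-f(x^*,u)]\,{\rm d}t .
\]
Hence $u^*$ is normal if and only if there is $\pi\in\R^k$ with
\begin{equation}
\label{eq:normal}
\cC'(u)+\pi^{\rm T}\cG'(u)\ge0\quad\forall u\in\cU .
\end{equation}

A {\em cascade} is a system with scalar states $x_1,x_2,\ldots$, finite in number and initially zero, in which each $\dot x_i$ is a polynomial in $x_1,\ldots,x_{i-1},u$ that is affine in $u$. Its trajectories are uniformly bounded and uniformly Lipschitz. An {\em output} is a polynomial function of its terminal state. The next lemma is the usual Carleman linearization (see, e.g.,~\cite{Krener}), which is exact for cascades.

\begin{lemma}
\label{lem:bilinear}
Finitely many outputs of a cascade can be written as linear functions of the terminal state of a system
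\begin{equation}
\label{eq:bilinear}
\dot x=\Bigl(A_0+\sum_{j=1}^m u_jA_j\Bigr)x,\qquad x(0)=x^0,
\end{equation}
with the same controls and strictly lower triangular $A_j$.
\end{lemma}

\begin{proof}
Successively give each $x_i$ a positive integer weight that exceeds the weighted degree of $\dot x_i$ in the states. The derivative of a monomial is then a combination of monomials of smaller weight, with coefficients affine in $u$. Take as new state the list of all monomials up to a sufficiently large weight, including $1$, in order of increasing weight.
\end{proof}

\section{Failure of Almost-Everywhere Normality}
\label{sec:main}

\begin{theorem}
\label{thm:main}
In each of the two cases below, there are a system~(\ref{eq:bilinear}) on some $\R^n$, with strictly lower triangular $A_0,\ldots,A_m$, and a linear map $g^{\rm f}:\R^n\to\R^k$ such that $[0,1]^k\subset{\rm int}\,K$ and the following holds.

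For every $\epsilon>0$ there are a linear cost $\psi$ and a compact set $E\subset[0,1]^k$ with $|E|>1-\epsilon$ such that, for every $\xi\in E$, problem~(\ref{eq:P}) has a continuous optimal control, and every optimal control is strictly abnormal.
\begin{itemize}
\item[(a)] $k=2$.
\item[(b)] $k$ is a certain larger integer and, in addition, all optimal controls for $\xi\in E$ satisfy $\|u^*(t)\|\le1/2$ a.e.
\end{itemize}
\end{theorem}

\begin{remark}
Since a continuous optimal control exists, the conclusion persists if only piecewise-continuous controls are admitted, as in~\cite{TAT}. In case~(b) the control bounds are inactive, so what fails is the classical Lagrange multiplier rule with unit cost multiplier.
\end{remark}

The number two in case~(a) is the smallest possible. This follows from the Denjoy--Young--Saks theorem, which was used for a related purpose in~\cite{Rifford}. We include the short argument for completeness.

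\begin{fact}[{\cite[Chapter IX]{Saks}}]
\label{fact:DYS}
Let $\nu$ be any real function on an interval, with upper right and lower left Dini derivatives $D^+\nu$ and $D_-\nu$. At almost every point, either $D^+\nu=D_-\nu\in\R$, or $D^+\nu=+\infty$ and $D_-\nu=-\infty$.
\end{fact}

\begin{proposition}
If $k=1$ then, for almost every $\xi$, every optimal control of~(\ref{eq:P}) is normal.
\end{proposition}

\begin{proof}
The set $K$ is an interval, and the optimal value $\nu$ is finite on it. Let $\xi\in{\rm int}\,K$ satisfy the alternative in Fact~\ref{fact:DYS}, let $u^*$ be optimal, and let $u\in\cU$. Put $a:=\cG'(u)$ and $b:=\cC'(u)$. The intermediate value theorem along the segment from $u^*$ to $u$ gives $D^+\nu(\xi)\le b/a$ if $a>0$, and $D_-\nu(\xi)\ge b/a$ if $a<0$.

Suppose $a=0>b$. By optimality, $\cG-\xi$ is nonzero, hence of constant sign, on an initial part of the open segment. This gives $D^+\nu(\xi)=-\infty$ or $D_-\nu(\xi)=+\infty$, both of which are excluded.

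Thus~(\ref{eq:normal}) holds with $\pi=-D^+\nu(\xi)$ in the first alternative. In the second, $a=0\le b$ for all $u$, and $\pi=0$ works.
\end{proof}

\section{A Self-Affine Lower Boundary}
\label{sec:pattern}

Put $d:=k-1$ and write points of $\R^k$ as $[X;Y]$, with $X\in\R$ and $Y\in\R^d$. Given $H\ge1$, let
\[
\begin{aligned}
T_\infty&:=\{[X;Y]:X\ge0,\ \|Y\|\le H+X\},\\
T&:=T_\infty\cap\{X\le1\}.
\end{aligned}
\]

\begin{definition}
A {\em pattern} with exponent $\beta\in[\frac12,1)$ consists of $H$, powers of two $L,N\ge2$, a finite alphabet $\cA$ and, for each $a\in\cA$, a map
\[
S_a[X;Y]=\Bigl[X_a+\frac XL;\ Y_a+\frac{\theta_aX}{L}+\frac{Y}{LN}\Bigr]
\]
and an interval $J_a=[\ell_a,\ell_a+\rho_a]\subset[0,1]$ with $0<\rho_a<1$, such that:
\begin{itemize}
\item[P1.] $S_aT_\infty\subset T_\infty$ for all $a$, and $\bigcup_aS_aT=T$.
\item[P2.] If $\xi\in(T\cap S_aT_\infty)\setminus S_aT$, then $\xi\in S_{a'}T$ for some $a'$ with $\max J_{a'}<\min J_a$.
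\item[P3.] $\displaystyle\Sigma:=\frac1{L(LN)^d}\sum_a\frac1{\rho_a}<L^\beta$.
\end{itemize}
\end{definition}

One should think of $J_a$ as the range of costs on the cell $S_aT$. By P2, costs decrease along the rays that leave a cell. By P3, the cost range of a typical cell is large compared with its length $1/L$.

\subsection{Existence of Patterns}

\begin{lemma}
\label{lem:exist}
Patterns exist (a) with $d=1$ and $\beta=1-1/\kappa$ for some integer $\kappa\ge2$, and (b) with $\beta=1/2$ for some $d$.
\end{lemma}

\begin{proof}
{\em Step 1: a direction field.}
Fix $d$, $L$ and $H\in1+4\N$, and put $h:=1/(L+d)$. On $[-H,H]$, let $\vartheta$ be the odd $4$-periodic function that equals $\min\{d\cdot y,\,1,\,2-y\}$ on $[0,2]$. Elsewhere let $\vartheta(y):={\rm sgn}(y)$. This function is continuous, its difference quotients lie in $[-1,d]$, and its total variation is $2H$.

Let $\delta(y)$ be the distance from $y$ to $4\mathbb Z\cap[-H,H]$. The field $\vartheta$ points away from the nearest point of that set, and a step of at most $\vartheta(y)$ does not pass a midpoint between two of its points. Hence
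\begin{equation}
\label{eq:delta}
\delta(y+s\vartheta(y))=\delta(y)+s|\vartheta(y)|,\qquad 0\le s\le1 .
\end{equation}
For $y\in\R^d$, apply $\vartheta$ componentwise and put $z(y):=d\min_i\delta(y_i)$.

Let $\phi:[0,1]\times[0,3d]\to[0,1]$ be continuous, strictly decreasing in its first argument and nonincreasing in its second. It will be chosen in Steps~4 and~5. For $0\le X\le1-1/L$ and $\|y\|\le H+1$, set
\[
\rho(X,y):=\phi(X,z(y))-\phi\bigl(X+h,z(y+h\vartheta(y))\bigr).
\]
By~(\ref{eq:delta}), and since $X+h<1$, we have $0<\rho<1$. Finally, let $\mm_1$ be the measure on $[-H-1,H+1]$ with density $(1+|\vartheta'|/L)/(2H)$. Its mass is $1+1/H+1/L$. Let $\mm$ be its $d$-fold product.

\smallskip\noindent
{\em Step 2: the letters.}
Let $N$ be a large power of two and $r:=H/(LN)$. For $j=0,\ldots,L-1$, divide $[-H-j/L,H+j/L]$ into intervals of $\mm_1$-measure $1/(LN)$, the last one possibly smaller. Let $\mathcal Y_j$ be the set of their endpoints. The letters are the pairs $a=(j,y)$ with $y\in\mathcal Y_j^d$, and
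\[
\begin{gathered}
X_a:=\frac jL,\qquad Y_a:=\Bigl(1-\frac r{H+X_a}\Bigr)y,\\
\theta_a:=(1-1/N)\,\vartheta(y),\\
\rho_a:=\rho(X_a,y),\qquad \ell_a:=\phi(X_a,z(y))-\rho_a .
\end{gathered}
\]
The set $S_aT_\infty$ consists of the points $[X_a+s;Y]$ with
\begin{equation}
\label{eq:cone}
s\ge0,\qquad \|Y-Y_a-s\theta_a\|\le r+s/N,
\end{equation}
and $S_aT$ is the part where $s\le1/L$. In particular $S_aT_\infty\subset T_\infty$ and $S_aT\subset T$.

Fix $j$, $s\le1/L$ and one coordinate. Consecutive points of $\mathcal Y_j$ satisfy $|y-y'|+|\vartheta(y)-\vartheta(y')|/L\le2r$, so the corresponding intervals in~(\ref{eq:cone}) meet. The two extreme intervals reach $\pm(H+X_a+s)$. Taking products over the coordinates proves P1.

\smallskip\noindent
{\em Step 3: the order.}
Let $\xi$ be as in P2, with $a=(j,y)$, and take any $a'=(j',y')$ with $\xi\in S_{a'}T$. Then $1\le j'-j\le L-1$. Write the first coordinate of $\xi$ as $X_{a'}+s$, with $0\le s\le1/L$. By~(\ref{eq:cone}), as $N\to\infty$,
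\[
y'+s\vartheta(y')=y+\Bigl(\frac{j'-j}L+s\Bigr)\vartheta(y)+O(1/N).
\]
We have $\vartheta(y_i')-\vartheta(y_i)=q_i(y_i'-y_i)$ with $q_i\in[-1,d]$. Therefore $y_i'=y_i+s_i\vartheta(y_i)+O(1/N)$, where
\[
s_i=\frac{j'-j}{L(1+sq_i)}\in[h,1].
\]
By~(\ref{eq:delta}), $z(y')\ge z(y+h\vartheta(y))-O(1/N)$. Also $X_{a'}-(X_a+h)\ge1/L-h>0$. The monotonicity and uniform continuity of $\phi$ now give $\max J_{a'}<\min J_a$ for all large $N$, uniformly in the letters. This is P2.

Moreover, $\Sigma$ is a Riemann sum, so
\begin{equation}
\label{eq:Sigma}
\limsup_{N\to\infty}\Sigma\le\bar\Sigma:=\frac1L\sum_{j=0}^{L-1}\int\frac{\mm({\rm d}y)}{\rho(j/L,y)} .
\end{equation}

\smallskip\noindent
{\em Step 4: case (a).}
Take $d=1$ and $\phi(X,z):=(1-X)(1-\lambda Xz)$ with $0<\lambda<1/3$. By~(\ref{eq:delta}), as $L\to\infty$, $L\rho(X,y)$ converges uniformly to
\[
1+\lambda(1-2X)\delta(y)+\lambda X(1-X)|\vartheta(y)| .
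\]
Letting $L\to\infty$ and then $H\to\infty$, we find that $\bar\Sigma/L$ tends to the mean of the reciprocal of this expression over $X\in[0,1]$ and one period in $y$. The means of $1-2X$, $X(1-X)$ and $|\vartheta|$ are $0$, $1/6$ and $1/2$, so the limit is $1-\lambda/12+O(\lambda^2)$. Choose $\lambda$ small, and then $H$, $L$, $N$ large, in that order. Then $\Sigma<L$, and so $\Sigma<L^{1-1/\kappa}$ for some integer $\kappa\ge2$.

\smallskip\noindent
{\em Step 5: case (b).}
Let $d$ be a large power of two, $L:=d$, $H:=4d+1$, and
\[
\phi(X,z):=\tfrac12\bigl(1-X+(1+z)^{-1}\bigr).
\]
Then $h=1/(2d)$ and $\rho\ge1/(4d)$. Wherever $\delta\le1$ we have $|\vartheta|=\min\{d\cdot\delta,1\}$. So if $z=z(y)\le d-1$, then (\ref{eq:delta}) gives $z(y+h\vartheta(y))\ge z+\frac12\min\{z,1\}$, and hence
\[
\rho(X,y)\ge\frac{\min\{z,1\}}{8(1+z)^2}.
\]
The mass of $\mm_1$ is at most $1+2/d$, so that of $\mm$ is at most ${\rm e}^2$. For $0<t\le d$, the $\mm_1$-measure of $\{\delta\le t/d\}$ lies between $t/(2d)$ and $2t/d$. Consequently
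\[
\mm\{z\le t\}\le2{\rm e}^2t,\qquad \mm\{z>t\}\le{\rm e}^{2-t/2}.
\]
The regions $z\le1$, $1<z\le d^{1/8}$ and $z>d^{1/8}$ thus contribute $O(\log d)$, $O(d^{1/4})$ and $o(1)$ to each integral in~(\ref{eq:Sigma}). For large $d$, and then large $N$, we get $\Sigma<d^{1/2}=L^{1/2}$.
\end{proof}

For a word ${\bf a}=a_0\cdots a_{i-1}$, let $S_{\bf a}:=S_{a_0}\circ\cdots\circ S_{a_{i-1}}$. Let $J_{\bf a}$ be the image of $[0,1]$ under the corresponding composition of the maps $s\mapsto\ell_a+\rho_as$, and let $\rho_{\bf a}$ be its length. The empty word corresponds to the identity.

We say that a pattern has {\em type} $(\bar e,D)$ if $\#\cA\le2^{D\bar e}$ and
\[
L=2^{De_L},\qquad N=2^{De_N},\qquad \rho_a=2^{-De_a},
\]
with $e_L,e_N,e_a\in\{1,\ldots,\bar e\}$.

\begin{lemma}
\label{lem:type}
Given a pattern, there is an integer $\bar e$ such that, for every integer $D\ge1$, there is a pattern of type $(\bar e,D)$ with the same $T$ and $\beta$.
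\end{lemma}

\begin{proof}
The words of length $i$ form a pattern in which $L$, $N$, $\Sigma$ are replaced by their $i$th powers. Only P2 needs comment. Given $\xi\in(T\cap S_{\bf a}T_\infty)\setminus S_{\bf a}T$, take the longest prefix $\bf b$ of $\bf a$ with $\xi\in S_{\bf b}T$. Apply P2 to $S_{\bf b}^{-1}\xi$ and the next letter of $\bf a$, and complete the resulting word ${\bf b}a'$ by means of P1.

Choose $i_0$ with $(\Sigma/L^\beta)^{i_0}<1/2$ and take $i:=i_0D$. Shorten each $J_{\bf a}$ by rounding its length down to a power of $2^{-D}$. This preserves P2. It multiplies the sum in P3 by at most $2^D$, so P3 still holds. The resulting exponents, and $D^{-1}\log_2\#\cA^{i}$, are bounded independently of $D$.
\end{proof}

\subsection{Descent Along Rays}

Fix a pattern of type $(\bar e,D)$. For $\omega\in\cA^\N$ define $F(\omega):=[X;Y;\Theta;\Lambda](\omega)$ by
\begin{equation}
\label{eq:series}
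\begin{aligned}
X&:=\sum_iL^{-i}X_{\omega_i},\qquad \Theta:=\sum_iN^{-i}\theta_{\omega_i},\\
Y&:=\sum_iN^{-i}\Bigl(L^{-i}Y_{\omega_i}+\theta_{\omega_i}\sum_{l>i}L^{-l}X_{\omega_l}\Bigr),\\
\Lambda&:=\sum_i\ell_{\omega_i}\prod_{l<i}\rho_{\omega_l}.
\end{aligned}
\end{equation}
The map $F$ is continuous on the compact space $\cA^\N$. As $\bf a$ ranges over the prefixes of $\omega$, the sets $S_{\bf a}T$ shrink to the point $\Xi(\omega):=[X(\omega);Y(\omega)]$, and the intervals $J_{\bf a}$ shrink to $\Lambda(\omega)$. By P1, every point of $S_{\bf a}T$ equals $\Xi(\omega)$ for some $\omega$ that begins with $\bf a$. So we can define
\[
\nu_0(\xi):=\min\{\Lambda(\omega):\Xi(\omega)=\xi\},\qquad\xi\in T .
\]
Property P1 forces $\|\theta_a\|\le1-1/N$, so $\|\Theta\|\le1$. For every prefix $\bf a$ of $\omega$,
\begin{equation}
\label{eq:ray}
\Xi(\omega)+\sigma[1;\Theta(\omega)]\in S_{\bf a}T_\infty\qquad\forall\sigma\ge0,
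\end{equation}
because this ray is the image under $S_{\bf a}$ of the ray of the shifted word, which lies in $T_\infty$.

\begin{theorem}
\label{thm:descent}
Let $\gamma:=1/(2\bar e)$. For every $\epsilon>0$ there are a compact $E\subset T$ with $|T\setminus E|<\epsilon$, and constants $c_1,C_1>0$, such that for all $\xi\in E$, $\omega\in\cA^\N$ and $\sigma\in[0,1]$,
\begin{equation}
\label{eq:descent}
\Lambda(\omega)\ge\nu_0(\xi)+c_1\sigma^\beta-C_1\Delta^\gamma,
\end{equation}
where $\Delta:=\|\xi-\Xi(\omega)-\sigma[1;\Theta(\omega)]\|$.
\end{theorem}

\begin{proof}
For $c>0$, consider the points $\xi\in T$ such that, for all $i$ and all words $\bf a$ of length $i$,
\begin{align}
\xi\in S_{\bf a}T&\ \Rightarrow\ \rho_{\bf a}\ge cL^{-\beta i},\label{eq:E1}\\
\xi\notin S_{\bf a}T_\infty&\ \Rightarrow\ {\rm dist}(\xi,S_{\bf a}T_\infty)\ge c\,2^{-2D\bar ei}.\label{eq:E2}
\end{align}
For given $i$, the points that violate~(\ref{eq:E1}) have measure at most
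\[
\sum_{\bf a}|S_{\bf a}T|\,\frac{cL^{-\beta i}}{\rho_{\bf a}}=c\,|T|\,(\Sigma/L^\beta)^i .
\]
The boundary of $S_{\bf a}T_\infty$ lies in $2d+1$ hyperplanes, and there are at most $2^{D\bar ei}$ words. So the points that violate~(\ref{eq:E2}) have measure $O(c\,2^{-D\bar ei})$. Both bounds are summable in $i$. For small $c$ we can therefore choose a compact $E$ with $|T\setminus E|<\epsilon$ on which (\ref{eq:E1}) and~(\ref{eq:E2}) hold.

Let $\xi\in E$, and note that $\gamma\le\beta$. If $\xi=\Xi(\omega)$, then $\sigma\le\Delta$ and $\Lambda(\omega)\ge\nu_0(\xi)$, so (\ref{eq:descent}) holds whenever $C_1\ge c_1$.

Otherwise, let $\bf a$ be the longest prefix of $\omega$ with $\xi\in S_{\bf a}T$, and let $i$ be its length. Comparing first coordinates gives $\sigma\le L^{-i}+\Delta$. With~(\ref{eq:E1}) and $\sigma\le1$, this yields
\[
\sigma^\beta\le\rho_{\bf a}/c+\Delta^\gamma .
\]
Let $c_0\in(0,1]$ be a lower bound for the distances between disjoint intervals $J_a$, $J_{a'}$. It now suffices to prove, for some constant $C$, that
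\begin{equation}
\label{eq:gap}
\Lambda(\omega)\ge\nu_0(\xi)+c_0\rho_{\bf a}-C\Delta^\gamma .
\end{equation}

Suppose first that $\xi\in S_{{\bf a}\omega_i}T_\infty$. By P2, $\xi=\Xi(\omega')$ for some $\omega'$ beginning with ${\bf a}a'$, where $J_{a'}$ lies strictly below $J_{\omega_i}$. Then $\nu_0(\xi)\le\Lambda(\omega')\le\Lambda(\omega)-c_0\rho_{\bf a}$, which gives~(\ref{eq:gap}).

In the remaining case, (\ref{eq:ray}) and~(\ref{eq:E2}) give $\Delta\ge c\,2^{-2D\bar e(i+1)}$. Hence $\rho_{\bf a}\le2^{-Di}=O(\Delta^\gamma)$. Since $\xi\in S_{\bf a}T$, we also have $\nu_0(\xi)\le\Lambda(\omega)+\rho_{\bf a}$, and (\ref{eq:gap}) follows again.
\end{proof}

\section{Realization by a Polynomial System}
\label{sec:realization}

Because $\gamma$ is small, (\ref{eq:descent}) is useful only if a control system can reproduce $F$ with an error far smaller than the penalty it pays. The next theorem provides this. It is essential that $\gamma$ does not depend on $D$.

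\begin{theorem}
\label{thm:realize}
For all positive integers $\bar e$ and $q$ there is $D$ with the following property. For every pattern of type $(\bar e,D)$ there are a cascade, with outputs $\hat F=[\hat X;\hat Y;\hat\Theta;\hat\Lambda]$ and $\Pi\ge0$, and a constant $C$, such that:
\begin{itemize}
\item[(i)] for every $\omega$ there is a continuous control $u^\omega$ with $\Pi(u^\omega)=0$ and $\hat F(u^\omega)=F(\omega)$;
\item[(ii)] for every $u\in\cU$ there is $\omega$ with
\[
\|\hat F(u)-F(\omega)\|\le C\,\Pi(u)^q;
\]
\item[(iii)] if $\Pi(u)=0$, then $\|u(t)\|\le1/2$ a.e.
\end{itemize}
\end{theorem}

The proof occupies this section. The weights in~(\ref{eq:series}) have the form $Z^{-D}$ with $Z$ an integer. The system first stores a rough value of a power of $1/Z$. It then makes $Z$ turns around a circle. The number of turns is unaffected by small perturbations, so it can be used to correct the rough value to any prescribed order. After adding one term to each series, the system undoes the turns.

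Constants in $O(\cdot)$ may depend on all the fixed data, including $D$ and $\cA$. They never depend on $u$, $\omega$, time, or the parameter $\tau$ below.

\subsection{Reference Signals and the Penalty}

{\em Stage} $i$ is the time interval $[2^{-i-1},2^{-i}]$, so stages are traversed in decreasing order of $i$. For $j=1,\ldots,5$, its $j$th {\em window} is the subinterval where
\[
|\log_2t+i+1-j/6|\le1/12 .
\]
Given $\omega$, we define {\em reference signals} on $(0,1]$. Let $\chi:=\exp(2\pi\jj\log_2t)$ and
\[
h_j:={\rm Re}(\chi\,{\rm e}^{-\jj\pi j/3})-\cos(\pi/6),
\]
which is positive exactly inside the $j$th windows. Let $s_j^\pm:=\max\{\pm h_j,0\}^{3/2}$. In stage $i$, let $g_a:=1-{\rm Re}\,\chi$ if $a=\omega_i$, and $g_a:=0$ otherwise. These real signals satisfy
\begin{equation}
\label{eq:alg}
\begin{gathered}
(s_j^+)^2-(s_j^-)^2=h_j^3,\qquad s_j^+s_j^-=0,\\
\sum_ag_a=1-{\rm Re}\,\chi,\qquad g_ag_{a'}=0\quad(a\ne a').
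\end{gathered}
\end{equation}
Put
\[
b_j:=(s_j^+)^2,\quad B_{ja}:=\hat c_j\,g_ab_j/t,\quad B_j:=\sum_aB_{ja}.
\]
The constant $\hat c_j$ is chosen so that $B_{j\omega_i}$ has integral $1$ over stage $i$. By scale invariance it does not depend on $i$.

Let $e_{1a}:=1$ and $e_{2a}:=e_a$. The {\em exponential signals} $\chi$, $Z_r$, $\mu_r$, $\zeta_r$ ($r=1,2$) and $\zeta_a$ ($a\in\cA$) are the solutions of
\begin{equation}
\label{eq:ode}
\dot s=\Gamma_s\,s,\qquad s(1)=1,
\end{equation}
where, with $\alpha:=\bar e+2$,
\[
\begin{aligned}
\Gamma_\chi&:=2\pi\jj/(t\ln2),\\
\Gamma_{Z_r}&:=-(\ln2)\textstyle\sum_ae_{ra}B_{1a},\\
\Gamma_{\mu_r}&:=-(\alpha+1)(1/t+\Gamma_{Z_r}),\\
\Gamma_{\zeta_r}&:=2\pi\jj\,Z_r(B_3-B_5),\\
\Gamma_{\zeta_a}&:=2\pi\jj\,B_{4a}.
\end{aligned}
\]
Thus $\mu_r=(tZ_r)^{-\alpha-1}$, and in stage $i$ the following holds.
\begin{itemize}
\item After window 1, $Z_r$ equals the integer
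\[
Z_{ri}:=\textstyle\prod_{l<i}2^{e_{r\omega_l}} .
\]
In particular $Z_{1i}^{-D}=2^{-Di}$ and $Z_{2i}^{-D}=\prod_{l<i}\rho_{\omega_l}$.
\item $\zeta_r$ makes $Z_{ri}$ turns around the unit circle in window 3, makes $-Z_{ri}$ turns in window 5, and equals $1$ elsewhere.
\item $\zeta_{\omega_i}$ makes one turn in window 4 and equals $1$ elsewhere. The other $\zeta_a$ equal $1$ throughout.
\end{itemize}
We have $1/(2t)\le Z_r\le(2/t)^{\bar e}$. All reference signals are $C^1$, with $s=O(t^{-\bar e})$ and $\dot s=O(t^{-\bar e-1})$.

The first states of the cascade are $t$ and, for each signal $s$ (namely $s_j^\pm$, $g_a$ and the exponential ones), a state $x_s$ with its own input:
\[
\dot x_s=C_0u_s,\qquad x_s(0)=0 .
\]
The complex signals $\chi$, $\zeta_r$, $\zeta_a$ count as two real ones each. For an arbitrary control we now {\em define} $s:=x_s/t^\alpha$, and we define $h_j$, $b_j$, $B_{ja}$, $B_j$, $\Gamma_s$ from these signals by the formulas above. From here on, reference signals carry a superscript $\omega$.

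The derivative of $t^\alpha s^\omega$ is continuous and $O(t)$. So, for large $C_0$, the reference signals are produced by a continuous control $u^\omega$ with $\|u^\omega(t)\|\le1/2$. For every control, $x_s=O(t)$, and therefore
\begin{equation}
\label{eq:speed}
\dot s=O(t^{-\alpha}).
\end{equation}

Equations~(\ref{eq:alg}) and the differential equations in~(\ref{eq:ode}) become polynomial in the states, and affine in $u$, when multiplied by $t^{5\alpha+1}$. The {\em residual} $R$ of an equation in~(\ref{eq:alg}) is $t^{5\alpha+1}$ times the difference of its two sides. The residual of a differential equation is a new state with $\dot R=t^{5\alpha+1}(\dot s-\Gamma_ss)$. Set
\[
\Pi:=\sum_R\int_0^1|R|^2\,{\rm d}t+\sum_{s\ \rm exponential}|x_s(1)-1|^2 .
\]
With one more state for the integral, $\Pi$ is an output, and $\Pi(u^\omega)=0$.

Conversely, suppose $\Pi(u)=0$. The equations determine $\chi$ and $|s_j^\pm|$. They select one letter on the interior of each stage, and then determine the other signals. So the components of $u$ agree a.e., up to sign, with those of some $u^\omega$. This proves~(iii).

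\begin{lemma}
\label{lem:track}
There is an integer $Q$, depending only on $\bar e$, with the following property. If $\tau=2^{-I}$, $I\in\N$, is small enough and $\Pi(u)\le\tau^Q$, then there is $\omega$ such that, on $[\tau,1]$,
\begin{equation}
\label{eq:track}
\begin{gathered}
s/s^\omega=1+O(\tau)\quad\text{for all exponential }s,\\
b_j-b_j^\omega=O(\tau),\qquad t(B_{ja}-B^\omega_{ja})=O(\tau).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
The residuals are uniformly bounded and Lipschitz, so $\sup|R|=O(\Pi^{1/3})$. Also $s(1)-1=O(\Pi^{1/3})$ for exponential $s$. Call a quantity {\em small} if it is $O(\Pi^{1/3}\tau^{-Q'})$ on $[\tau,1]$, with $Q'$ depending only on $\bar e$. A bounded number of such exponents occur below, and we take $Q$ so large that all the corresponding quantities are $O(\tau)$.

First, if $\Gamma_s-\Gamma_s^\omega$ is small, then so is $s/s^\omega-1$. Indeed, $y:=s/s^\omega$ satisfies
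\[
\dot y=(\Gamma_s-\Gamma_s^\omega)\,y+\frac{\dot R}{t^{5\alpha+1}s^\omega}.
\]
The factor multiplying $\dot R$, and its derivative, are $O(\tau^{-Q'})$ for some $Q'$ depending only on $\bar e$. Integration by parts shows that the integral of the last term over $[t,1]$ is small. Gronwall's inequality then gives the claim. In particular, $\chi-\chi^\omega$ is small.

Next, for real numbers $A,A'$ we have
\[
A=\max\{A-A',0\}+\min\{A,A'\}.
\]
Apply this to $A=(s_j^+)^2$ and $A'=(s_j^-)^2$, whose minimum is at most $|s_j^+s_j^-|$. By the first line of~(\ref{eq:alg}), $b_j-b_j^\omega$ is small.

The products $g_ag_{a'}$ are $O(\tau)$, so at each time all but one of the $g_a$ are $O(\sqrt\tau)$. Their sum is bounded, so all of them are bounded. The five windows of a stage $i<I$ form an interval on which $1-{\rm Re}\,\chi$ is bounded away from zero. There, exactly one $g_a$ is bounded away from zero, and the others are small. By continuity its index is constant on that interval, and we call it $\omega_i$. The letters $\omega_i$ with $i\ge I$ are arbitrary. Outside the windows, $b_j$ is small. Hence $t(B_{ja}-B^\omega_{ja})$ is small on all of $[\tau,1]$.

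The first observation now applies to $Z_r$, $\mu_r$ and $\zeta_a$, and then to $\zeta_r$.
\end{proof}

\subsection{Counting Turns}

Fix the integers
\[
\lambda:=8(\alpha+1)\bar e,\qquad M:=\max\{6\alpha+4,\ q\lambda Q\}.
\]
Let $\Phi(\varphi):=\tilde c\int_0^\varphi(1-\cos y)^M{\rm d}y$, with $\tilde c$ chosen so that $\Phi(2\pi)=1$. Then $\Phi(2\pi Z+\varphi)=Z+O(|\varphi|^M)$, uniformly over integers $Z$. Let $\sf p$ be the Taylor polynomial of degree $M$ of $y^{-1/2}$ at $y=1$. For a complex signal $\zeta$, define
\[
V[\zeta]:=\tilde c\,(1-{\sf p}\,{\rm Re}\,\zeta)^M\,{\sf p}^2\,{\rm Im}(\bar\zeta\dot\zeta),
\]
with $\sf p$ evaluated at $|\zeta|^2$.

\begin{lemma}
\label{lem:count}
Suppose~(\ref{eq:track}) holds, and let $\zeta$ be one of the $\zeta_r$, $\zeta_a$. On $[\tau,1]$ we have $V[\zeta]=O(\tau^{-\alpha})$, and $V[\zeta]=O(\tau^{M-\alpha})$ wherever $\zeta^\omega=1$. Over a window in which $\zeta^\omega$ makes $Z$ turns,
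\[
\int V[\zeta]\,{\rm d}t=Z+O(\tau^{M-\alpha}).
\]
\end{lemma}

\begin{proof}
The first two claims follow from~(\ref{eq:speed}) and~(\ref{eq:track}). If $\sf p$ were replaced by $1/|\zeta|$, then $V[\zeta]$ would be the derivative of $\Phi(\arg\zeta)$. This replacement changes $V[\zeta]$ by $O(\tau^{M-\alpha})$. Finally, for suitable continuous branches, $\arg\zeta=\arg\zeta^\omega+O(\tau)$, and $\arg\zeta^\omega\in2\pi\mathbb Z$ at both ends of the window.
\end{proof}

\subsection{Registers and Outputs}

Choose an even $P\ge2M$ such that $t^{P/2}b_2^MB_{2a}$ and $t^{P/2}V[\zeta]$ are polynomials in the states and inputs. This involves only degrees, so $P$ depends only on $\bar e$ and $q$. The same is then true of
\[
P':=(\alpha+1)P,\quad M':=M+M^2P',\quad D:=P'M' .
\]
This is the integer $D$ of Theorem~\ref{thm:realize}.

For $r=1,2$ we add two states $w_r$ and $v_r$. Dropping the index $r$, put
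\[
\eta:=(t\,x_\mu)^P,\qquad \tilde w:=w^M-(w-\eta)^M,
\]
and let
\begin{equation}
\label{eq:wv}
\dot w=\eta\,b_2^M\sum_ac_aB_{2a},\qquad \dot v=\tilde w\,V[\zeta_r].
\end{equation}
Note that $\eta^\omega=(Z^\omega)^{-P'}$, and write $W_i:=Z_{ri}^{-P'}$. The constant $c_a$ is fixed by requiring that, along $u^\omega$, the function $c_ab_2^MB_{2a}$ have integral $1-2^{-P'e_{ra}}$ over any stage with letter $a$. Then $w^\omega$ increases by $W_i-W_{i+1}$ in window 2 of stage $i$, and is constant in the rest of that stage. Hence
\begin{equation}
\label{eq:plateau}
w^\omega=\eta^\omega=W_i\quad\text{in windows 3--5 of stage }i .
\end{equation}

Let $\sf T$ be the Taylor polynomial of degree $M$ of $y^{-M'}$ at $y=1$, and define
\begin{equation}
\label{eq:Omega}
\Omega_r:=\tilde w\;w^{M'-M}\;{\sf T}\bigl(v^{P'}w^{1-MP'}\bigr).
\end{equation}
By the choice of $M'$, no negative power of $w$ remains after expansion, so $\Omega_r$ is a polynomial in the states. With $V_a:=V[\zeta_a]$, the last states are given by
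\begin{equation}
\label{eq:outputs}
\begin{aligned}
\dot{\hat X}&=\Omega_1^{e_L}\sum_aX_aV_a,\qquad
\dot{\hat\Theta}=\Omega_1^{e_N}\sum_a\theta_aV_a,\\
\dot{\hat Y}&=\Omega_1^{e_N}\sum_a\bigl(\Omega_1^{e_L}(Y_a-\tfrac12\theta_aX_a)+\theta_a\hat X\bigr)V_a,\\
\dot{\hat\Lambda}&=\Omega_2\sum_a\ell_aV_a .
\end{aligned}
\end{equation}
Their terminal values form the output $\hat F$.

The polynomials $\eta$, $\tilde w$ and $\Omega_r$ are divisible by $t^P$. So the right-hand sides of~(\ref{eq:wv}) and~(\ref{eq:outputs}) are polynomials divisible by $t^{P/2}$, and they are affine in $u$. The whole system is therefore a cascade. For every control, the states in~(\ref{eq:outputs}) are $O(t^{P/2})$, and
\begin{equation}
\label{eq:crude}
w=O(t^{P/2}),\qquad v=O(t^{(M-1)P/2}).
\end{equation}
The last bound uses $\tilde w=O(t^{MP/2})$ and $V[\zeta_r]=O(t^{-P/2})$.

\begin{lemma}
\label{lem:weights}
Suppose~(\ref{eq:track}) holds, with $\tau=2^{-I}$ small. In window 4 of every stage $i<I/\lambda$,
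\[
\Omega_r=Z_{ri}^{-D}\bigl(1+O(\tau^{M-\alpha-1})\bigr).
\]
\end{lemma}

\begin{proof}
Fix such an $i$ and write $W:=W_i$. By the choice of $\lambda$, we have $W\ge2^{-\bar eiP'}\ge\tau^{P/8}$. Since $P\ge8$ and $M\ge2$, (\ref{eq:crude}) gives
\begin{equation}
\label{eq:initial}
w(\tau),\,w^\omega(\tau)=O(\tau W),\qquad v(\tau)=O(\tau^MW^M).
\end{equation}

{\em The stored value.}
In stage $l$, where $i\le l<I$, we have $\eta^\omega\le W_l$ and $\eta=\eta^\omega(1+O(\tau))$. By~(\ref{eq:track}), $\dot w-\dot w^\omega=O(\tau W_l/t)$ there. Since $\sum_{l\ge i}W_l\le2W$,
\begin{equation}
\label{eq:wrough}
w-w^\omega=O(\tau W)\quad\text{on }[\tau,2^{-i}].
\end{equation}
In particular $w=O(W)$ and $\tilde w=O(W^M)$ on that interval.

Let $w_{(l)}$ be the value of $w$ at the start of window 3 of stage $l$. In windows 3--5 we have $b_2=O(\tau)$, so $w=w_{(l)}+O(\tau^MW)$. By~(\ref{eq:plateau}) and~(\ref{eq:wrough}), we also have $w-\eta=O(\tau W)$ there. Hence, in these windows,
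\begin{equation}
\label{eq:frozen}
\tilde w=w_{(l)}^M+O(\tau^MW^M).
\end{equation}

{\em The count.}
By~(\ref{eq:frozen}) and Lemma~\ref{lem:count}, the increments of $v$ over windows 3 and 5 of stage $l$ are
\[
\pm\,w_{(l)}^MZ_{rl}+O(\tau^{M-\alpha}W^M),
\]
with opposite signs. Outside these windows, $\dot v=O(\tau^{M-\alpha}W^M)$. The main terms cancel in every completed stage, and there are at most $I\le1/\tau$ stages. With~(\ref{eq:initial}), we obtain in window 4 of stage $i$
\[
v=w_{(i)}^MZ_{ri}+O(\tau^{M-\alpha-1}W^M).
\]

{\em The correction.}
In that window $w=W(1+O(\tau))$. Write $\simeq$ for equality up to a factor $1+O(\tau^{M-\alpha-1})$. We have shown that $\tilde w\simeq w^M$ and $v\simeq w^MZ_{ri}$. So the argument of $\sf T$ in~(\ref{eq:Omega}) is
\[
y\simeq wZ_{ri}^{P'}=w/W .
\]
In particular $y=1+O(\tau)$, so ${\sf T}(y)\simeq y^{-M'}$. Therefore
\[
\Omega_r\simeq w^{M'}(w/W)^{-M'}=W^{M'}=Z_{ri}^{-D},
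\]
as claimed.
\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{thm:realize}}

Suppose~(\ref{eq:track}) holds, with $\tau=2^{-I}$ small and $I$ a multiple of $\lambda$. Consider a stage $i<I/\lambda$, put $a:=\omega_i$, and let $\hat X_0$ be the value of $\hat X$ at its start.

All states are bounded. By Lemma~\ref{lem:count}, every term in~(\ref{eq:outputs}) is $O(\tau^{M-\alpha})$ in this stage, except for those containing $V_a$ in window 4. Let $\varphi(t)$ be the integral of $V_a$ from the start of that window. At the end of the window, $\varphi=1+O(\tau^{M-\alpha})$. Within it, Lemmas~\ref{lem:count} and~\ref{lem:weights} give
\[
\hat X=\hat X_0+L^{-i}X_a\varphi+O(\tau^{M-2\alpha-1}).
\]
Also $\int\varphi\dot\varphi\,{\rm d}t=\frac12+O(\tau^{M-\alpha})$, which cancels the term $-\frac12\theta_aX_a$ in~(\ref{eq:outputs}). So, up to $O(\tau^{M-3\alpha-1})$, the increments of $\hat X$, $\hat\Theta$, $\hat Y$, $\hat\Lambda$ over the stage are
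\[
\begin{gathered}
L^{-i}X_a,\qquad N^{-i}\theta_a,\\
N^{-i}(L^{-i}Y_a+\theta_a\hat X_0),\qquad \ell_a\textstyle\prod_{l<i}\rho_{\omega_l}.
\end{gathered}
\]
These are the $i$th terms of~(\ref{eq:series}), with $\hat X_0$ in place of the inner sum.

At time $\tau^{1/\lambda}$, the four states are $O(\tau^{M/\lambda})$, because $P/2\ge M$. The sums of the terms with $i\ge I/\lambda$ in~(\ref{eq:series}) obey the same bound, because $D\ge M$. Now add up the at most $1/\tau$ remaining stages, first for $\hat X$ and then for the other states, using $\sum_iN^{-i}\le2$ for $\hat Y$. Since $M-3\alpha-2\ge M/\lambda$, we get
\begin{equation}
\label{eq:final}
\hat F(u)-F(\omega)=O(\tau^{M/\lambda}).
\end{equation}

For $u=u^\omega$, (\ref{eq:track}) holds for every $\tau$, which proves~(i). If $\Pi(u)$ is positive and small, take the smallest $\tau$ of the above form with $\Pi(u)\le\tau^Q$. Then $\tau\le2^\lambda\Pi(u)^{1/Q}$, and (ii) follows from Lemma~\ref{lem:track}, (\ref{eq:final}) and $M\ge q\lambda Q$. If $\Pi(u)=0$, let $\tau\to0$ and use the compactness of $F(\cA^\N)$. If $\Pi(u)$ is not small, (ii) follows from the boundedness of $\hat F$ and $F$. Item~(iii) was proved above. \hfill$\blacksquare$

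\section{Proof of the Main Theorem}
\label{sec:proof}

The choices are made in the following order. Take the pattern given by the corresponding case of Lemma~\ref{lem:exist}, and take $\bar e$ from Lemma~\ref{lem:type}. Let $D$ be given by Theorem~\ref{thm:realize} for $q:=2\bar e=1/\gamma$. Take a pattern of type $(\bar e,D)$ from Lemma~\ref{lem:type}, and the associated cascade.

Add one more input $u_0$ and the states
\[
\begin{aligned}
\text{(a)}\quad&\dot\sigma=t^\kappa\,\frac{1+u_0}2,\qquad\dot\varsigma=t^{\kappa-1}\,\frac{1+u_0}2;\\
\text{(b)}\quad&\dot y=u_0,\qquad\dot\sigma=y^2,\qquad\dot\varsigma=y .
\end{aligned}
\]
From now on $\sigma$ and $\varsigma$ denote terminal values. In both cases $\sigma\in[0,1]$, and H\"older's inequality gives $|\varsigma|\le\sigma^\beta$. Moreover, $\sigma=0$ if and only if $u_0=\bar u_0$ a.e., where $\bar u_0:=-1$ in case~(a) and $\bar u_0:=0$ in case~(b).

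Take $E$, $c_1$, $C_1$ from Theorem~\ref{thm:descent}, with $2^{-k}\epsilon$ in place of $\epsilon$. Define the outputs
\[
\cG:=[\hat X;\hat Y]+\sigma[1;\hat\Theta],\qquad
\cC:=\hat\Lambda-\frac{c_1}2\varsigma+C_2\Pi,
\]
with $C_2$ chosen below.

\smallskip\noindent
{\em Step 1: the optimal controls.}
Let $\xi\in T$, and let $\omega$ attain the minimum that defines $\nu_0(\xi)$. The continuous control $(u^\omega,\bar u_0)$ is feasible and has cost $\nu_0(\xi)$. In particular $T\subset K$.

Now let $\xi\in E$ and take any control with $\cG=\xi$. Let $\omega$ be given by Theorem~\ref{thm:realize}(ii). Then $\Delta=O(\Pi^q)$, so $\Delta^\gamma=O(\Pi)$. Since $\Pi$ is bounded, also $\hat\Lambda-\Lambda(\omega)=O(\Pi)$. By~(\ref{eq:descent}), a sufficiently large $C_2$, independent of $\xi$ and of the control, gives
\[
\cC\ge\nu_0(\xi)+\frac{c_1}2\sigma^\beta+\Pi .
\]
So the continuous control above is optimal, and every optimal control has $\Pi=0$ and $u_0=\bar u_0$ a.e. In case~(b), Theorem~\ref{thm:realize}(iii) now gives the bound $1/2$ on all optimal controls.

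\smallskip\noindent
{\em Step 2: strict abnormality.}
Let $u^*$ be optimal for some $\xi\in E$. We test~(\ref{eq:normal}) with controls $u$ that differ from $u^*$ only in the component $u_0$, which affects neither $\hat F$ nor $\Pi$.

In case~(a), take $u_0=1$ on $[0,h]$ and $u_0=-1$ afterwards. Then
\[
\cC'(u)=-\frac{c_1h^\kappa}{2\kappa},\qquad
\cG'(u)=\frac{h^{\kappa+1}}{\kappa+1}[1;\hat\Theta].
\]
Whatever $\pi$ is, (\ref{eq:normal}) fails for small $h>0$.

In case~(b), take $u_0\equiv1$. Then $\cG'(u)=0$ and $\cC'(u)=-c_1/4$, so (\ref{eq:normal}) fails again. In both cases $u^*$ is strictly abnormal.

\smallskip\noindent
{\em Step 3: bilinear form.}
The cube $[\frac14,\frac34]^k$ lies in ${\rm int}\,T$. Intersect $E$ with it, and apply to $E$ and $\cG$ the affine map $\xi\mapsto2\xi-[\frac12;\ldots;\frac12]$, which sends that cube onto $[0,1]^k$. The new set $E$ has measure greater than $1-\epsilon$.

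Finally, apply Lemma~\ref{lem:bilinear} to the outputs $\cG$, $\hat\Lambda$, $\varsigma$ and $\Pi$, none of which depends on $\epsilon$. This leaves the maps $\cC$ and $\cG$ on $\cU$ unchanged, so it preserves both optimality and the failure of~(\ref{eq:normal}). Theorem~\ref{thm:main} is proved. \hfill$\blacksquare$

\begin{remark}
Step 2 shows that $[-1;0_k]$ belongs to the contingent cone of the set $\{[\cC(u);\cG(u)]:u\in\cU\}$ at its lowest point above each $\xi\in E$. Downward vertical tangents, the obstruction singled out in~\cite{TAT}, can therefore occur above a set of interior right-hand sides of positive measure.
\end{remark}

\section{Conclusion}

For problems with terminal equality constraints, normality of the PMP cannot be secured in general by discarding a null set of right-hand sides. It can fail on a set of positive measure although the dynamics are bilinear and time-invariant, the matrices are strictly triangular, the cost and constraints are linear, and continuous optimal controls exist. Two constraints suffice for this, whereas with one constraint normality holds almost everywhere. With more constraints, the failure occurs with inactive control bounds.

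No attempt was made to keep the dimensions small, and no stability under perturbation of the data is claimed. The construction does not cover a single input or a fully prescribed terminal state, and it leaves open the least number of constraints for which Theorem~\ref{thm:main}(b) holds.

\begin{thebibliography}{99}

\bibitem{Vinter}
R.~Vinter, {\em Optimal Control}. Birkh\"auser, 2000.

\bibitem{FF}
F.~A.~C.~C. Fontes and H.~Frankowska, ``Normality and nondegeneracy for optimal control problems with state constraints,'' {\em J. Optim. Theory Appl.}, vol.~166, pp.~115--136, 2015.

\bibitem{TAT}
A.~L. Tits, P.-A. Absil, and N.~Tits, ``Conditions for normality of Pontryagin's maximum principle in the absence of state constraints,'' arXiv:2611.05743, 2026.

\bibitem{Montgomery}
R.~Montgomery, ``Abnormal minimizers,'' {\em SIAM J. Control Optim.}, vol.~32, pp.~1605--1620, 1994.

\bibitem{SR}
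J.~E. Spingarn and R.~T. Rockafellar, ``The generic nature of optimality conditions in nonlinear programming,'' {\em Math. Oper. Res.}, vol.~4, pp.~425--430, 1979.

\bibitem{Clarke}
F.~H. Clarke, {\em Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem{RT}
L.~Rifford and E.~Tr\'elat, ``Morse--Sard type results in sub-Riemannian geometry,'' {\em Math. Ann.}, vol.~332, pp.~145--159, 2005.

\bibitem{Agrachev}
A.~A. Agrachev, ``Any sub-Riemannian metric has points of smoothness,'' {\em Dokl. Math.}, vol.~79, pp.~45--47, 2009.

\bibitem{Rifford}
L.~Rifford, ``Subdifferentials and minimizing Sard conjecture in sub-Riemannian geometry,'' {\em J. \'Ec. polytech. Math.}, vol.~10, pp.~1195--1244, 2023.

\bibitem{CJT}
Y.~Chitour, F.~Jean, and E.~Tr\'elat, ``Singular trajectories of control-affine systems,'' {\em SIAM J. Control Optim.}, vol.~47, pp.~1078--1095, 2008.

\bibitem{LRT}
A.~Lerario, L.~Rizzi, and D.~Tiberio, ``A sub-Riemannian endpoint map with no regular values,'' arXiv:2609.05991, 2026.

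\bibitem{WZ}
B.~Wang and I.~Zelenko, ``An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps,'' arXiv:2610.24080, 2026.

\bibitem{Nikodym}
O.~Nikodym, ``Sur la mesure des ensembles plans dont tous les points sont rectilin\'eairement accessibles,'' {\em Fund. Math.}, vol.~10, pp.~116--168, 1927.

\bibitem{Kupka}
I.~Kupka, ``Counterexample to the Morse--Sard theorem in the case of infinite-dimensional manifolds,'' {\em Proc. Amer. Math. Soc.}, vol.~16, pp.~954--957, 1965.

\bibitem{Krener}
A.~J. Krener, ``Bilinear and nonlinear realizations of input-output maps,'' {\em SIAM J. Control}, vol.~13, pp.~827--834, 1975.

\bibitem{Saks}
S.~Saks, {\em Theory of the Integral}, 2nd ed. Monografie Matematyczne, 1937.

\end{thebibliography}

\end{document}
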